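\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\Large On the Periodic Approximation of Infinite-Horizon\\ Linear Sensor Schedules: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits infinite-horizon sensor scheduling for linear Gaussian systems with positive definite noise covariances. Zhao, Zhang, Hu, Abate and Tomlin showed that if a schedule keeps the error covariance bounded, then periodic schedules match its average cost to any accuracy. A short, self-contained proof of this theorem is given. The periodic schedule simply repeats the first $N$ steps of the given one. For every large $N$, its cost is shown to be within $O(1/N)$ of the average cost of those $N$ steps. The argument consists of one completion of squares and two inductions, and uses no derivatives, accumulation sets or fixed points. A few more lines cover every schedule of finite average cost.
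\end{abstract}

\section{Introduction}

In sensor scheduling, one decides which sensor a Kalman filter reads at each step, with the aim of keeping the estimation error small. Over an infinite horizon a general schedule cannot even be stored, so it matters whether anything is lost by using only periodic ones. For the average-per-stage cost with positive definite noise covariances, the universal approximation theorem of Zhao et al.~\cite[Theorem~2]{Zhao} gives the answer: the cost of any schedule with bounded error covariance is a limit of costs of periodic schedules.

The earlier work relevant here falls into three groups: (i) the theorem of~\cite{Zhao} and its precursor~\cite{Zhang}, which treats the optimal cost; (ii) the work of Mo, Garone and Sinopoli~\cite{Mo}; and (iii) studies of the order and contraction properties of Riccati mappings~\cite{Bougerol,Liverani,Sinopoli}.

The proof in~\cite{Zhao} starts from an exponential bound, imported from~\cite[Theorem~5]{Vitus}, on a directional derivative of the composite Riccati mapping. This bound is made uniform over bounded sets. A long initial segment of the schedule is then followed by a second segment, which steers the covariance back to a ball around an accumulation point of the trajectory. The resulting map is a contraction of the ball, and the cost is evaluated along the cycle through its fixed point. In the second group, \cite{Mo} proves independence of the initial covariance and constructs bounded periodic approximations of schedules with finite average cost. We have compared our work with the announced results of~\cite{Mo} but not with its proofs, so individual steps below may have counterparts there.

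From the third group we borrow two ideas. One is the classical description of the Riccati mapping as a minimum over filter gains, as in~\cite[Lemma~1]{Sinopoli}. The other is to compare covariances by their ratio instead of their difference. This underlies the contraction results of~\cite{Bougerol,Liverani} and the part-metric theory of maps on cones~\cite{Krause}. Lemma~\ref{lem:ratio} below is an elementary estimate of that kind. Everything we use is proved in full.

The simplification comes from the observation that the covariance need not return \emph{near} its starting point. It only needs to return \emph{below} it. If the trajectory started at $0$ stays below $\beta I$, then the trajectory started at $2\beta I$ is below $2\beta I$ at every large time $N$. When the first $N$ steps are repeated, monotonicity traps each period between these two trajectories, whose average costs are nearly equal. No steering segment and no limit cycle are then required.

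Section~\ref{sec:prob} sets up the problem, and Section~\ref{sec:ric} proves two estimates for the Riccati mapping. Section~\ref{sec:main} derives the approximation theorem from them, and Section~\ref{sec:con} discusses the proof.

\textbf{Notation:} We write $\cA$ for the set of $n\times n$ positive semidefinite matrices, $\preceq$ for the semidefinite order, $I$ for the identity, and $\|\cdot\|$ for the spectral norm. For $X\in\cA$ we have $X\preceq\|X\|I$ and $\|X\|\le\tr X\le n\|X\|$.

\section{Problem Formulation}\label{sec:prob}

The model is that of~\cite{Zhao}. A state $x(t)\in\R^n$ and the outputs of $M$ sensors obey
\[
x(t+1)=Ax(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t).
\]
The initial state and the white noises $w$, $v_i$ are independent, centered and Gaussian, with covariances $\phi\in\cA$, $\Phi^w\succ0$ and $\Phi^v_i\succ0$. Let $\lambda>0$ be the least eigenvalue of $\Phi^w$.

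A \emph{schedule} is a sequence $\sigma(0),\sigma(1),\ldots$ in $\{1,\ldots,M\}$, naming the sensor read at each step. The prediction error covariance of the Kalman filter satisfies
\[
\Sigma_0^\sigma(\phi)=\phi,\qquad
\Sigma_{t+1}^\sigma(\phi)=\rho_{\sigma(t)}\big(\Sigma_t^\sigma(\phi)\big),
\]
where $\rho_i$ is the \emph{Riccati mapping}
\begin{align*}
\rho_i(X)={}&\Phi^w+AXA^T\\
&-AXC_i^T(C_iXC_i^T+\Phi_i^v)^{-1}C_iXA^T.
\end{align*}
The total, average and infinite-horizon costs are
\begin{gather*}
J_N(\sigma;\phi)=\sum_{t=1}^N\tr\Sigma_t^\sigma(\phi),\qquad
\bar J_N(\sigma;\phi)=\frac{J_N(\sigma;\phi)}{N},\\
\bar J_\infty(\sigma;\phi)=\limsup_{N\to\infty}\bar J_N(\sigma;\phi).
\end{gather*}
We call $\sigma$ \emph{feasible} for $\phi$ if $\sup_t\|\Sigma_t^\sigma(\phi)\|<\infty$, and \emph{optimal} if it minimizes $\bar J_\infty$ among feasible schedules. For $N\ge1$, let $\sigma^{[N]}$ be the periodic schedule
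\[
\sigma^{[N]}(t)=\sigma(t\bmod N).
\]

\section{The Riccati Mapping and a Ratio Bound}\label{sec:ric}

We begin with a one-step inequality.

\begin{lem}\label{lem:step}
Let $X,Y\in\cA$ and $a\ge0$ satisfy $X\preceq(1+a)Y$. Then, for every sensor $i$,
\[
\Phi^w\preceq\rho_i(X)\preceq\rho_i(Y)+a\big(\rho_i(Y)-\Phi^w\big).
\]
In particular ($a=0$), each $\rho_i$, and hence each $\Sigma_t^\sigma$, is monotone.
\end{lem}
\begin{IEEEproof}
For a gain matrix $K$, put
\[
F_K(X)=(A-KC_i)X(A-KC_i)^T+K\Phi_i^vK^T\succeq0.
\]
With $S=C_iXC_i^T+\Phi_i^v$ and $K_X=AXC_i^TS^{-1}$, completing the square gives
\[
F_K(X)=\rho_i(X)-\Phi^w+(K-K_X)S(K-K_X)^T.
\]
The choice $K=K_X$ gives the lower bound. The choice $K=K_Y$ gives
\begin{align*}
\rho_i(X)-\Phi^w\preceq F_{K_Y}(X)&\preceq(1+a)F_{K_Y}(Y)\\
&=(1+a)\big(\rho_i(Y)-\Phi^w\big),
\end{align*}
which is the upper bound.
\end{IEEEproof}

The relative excess $a$ does not act on the fresh noise $\Phi^w$, so it shrinks at each step. To record this, fix a schedule $\sigma$ and define, for $t\ge1$,
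\begin{equation}\label{eq:eps}
L_t=\Sigma_t^\sigma(0),\qquad
\epsilon_t=\frac{\|A\|^2}{\lambda}\prod_{s=2}^{t}\Big(1-\frac{\lambda}{\|L_s\|}\Big).
\end{equation}
The empty product is $1$. Since $L_s\succeq\Phi^w$, each factor of the product lies in $[0,1)$.

\begin{lem}[Ratio Bound]\label{lem:ratio}
For every schedule $\sigma$, every $\phi\in\cA$ and every $t\ge1$,
\begin{equation}\label{eq:ratio}
L_t\preceq\Sigma_t^\sigma(\phi)\preceq\big(1+\|\phi\|\epsilon_t\big)L_t.
\end{equation}
\end{lem}
\begin{IEEEproof}
The lower bound is monotonicity. The upper bound holds at $t=1$, because $L_1=\Phi^w\succeq\lambda I$ and $\Sigma_1^\sigma(\phi)\preceq\Phi^w+A\phi A^T$. If it holds at $t$, then Lemma~\ref{lem:step} gives
\begin{align*}
\Sigma_{t+1}^\sigma(\phi)&\preceq L_{t+1}+\|\phi\|\epsilon_t\,(L_{t+1}-\Phi^w)\\
&\preceq\big(1+\|\phi\|\epsilon_{t+1}\big)L_{t+1},
\end{align*}
where the last step uses $\Phi^w\succeq\lambda I\succeq\lambda L_{t+1}/\|L_{t+1}\|$.
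\end{IEEEproof}

\section{Main Results}\label{sec:main}

\subsection{Removing the Initial Covariance}

The ratio bound yields the following fact, known from~\cite{Mo,Zhao}.

\begin{cor}\label{cor:ind}
For any schedule $\sigma$, neither feasibility nor the value $\bar J_\infty(\sigma;\phi)\in(0,\infty]$ depends on $\phi$.
\end{cor}
\begin{IEEEproof}
Since $\epsilon_t$ is nonincreasing, \eqref{eq:ratio} shows that $\Sigma_t^\sigma(\phi)$ is bounded exactly when $L_t$ is. Since finitely many stages do not affect $\bar J_\infty$, it also shows that, for every $m\ge1$,
\[
\bar J_\infty(\sigma;0)\le\bar J_\infty(\sigma;\phi)\le(1+\|\phi\|\epsilon_m)\bar J_\infty(\sigma;0).
\]
If $\bar J_\infty(\sigma;0)=\infty$, we are done. Otherwise $\|L_t\|$ has a bounded subsequence, so $\epsilon_m\to0$ by~\eqref{eq:eps}.
\end{IEEEproof}

From now on we write $\bar J_\infty(\sigma)$, and speak of feasibility without naming $\phi$.

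\subsection{Approximation by Repeating an Initial Segment}

The next lemma is the heart of the proof. It holds for any schedule and rests on monotonicity.

\begin{lem}[Trapping]\label{lem:trap}
Suppose that $\Sigma_N^\sigma(B)\preceq B$ for some $N\ge1$ and $B\in\cA$. Then $\sigma^{[N]}$ is feasible, and
\[
\bar J_N(\sigma;0)\le\bar J_\infty(\sigma^{[N]})\le\bar J_N(\sigma;B).
\]
\end{lem}
\begin{IEEEproof}
By Corollary~\ref{cor:ind} we may start $\sigma^{[N]}$ from $0$. Let $P_k$ be the covariance after $k$ periods. Then $P_0=0\preceq B$, and $P_k\preceq B$ implies
\[
P_{k+1}=\Sigma_N^\sigma(P_k)\preceq\Sigma_N^\sigma(B)\preceq B.
\]
So $0\preceq P_k\preceq B$ for all $k$. For $1\le t\le N$, the covariance at time $kN+t$ is $\Sigma_t^\sigma(P_k)$, which therefore lies between $\Sigma_t^\sigma(0)$ and $\Sigma_t^\sigma(B)$. Thus the trajectory is bounded, and the total cost of each period lies between $J_N(\sigma;0)$ and $J_N(\sigma;B)$. Averaging over the periods gives the claim.
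\end{IEEEproof}

We can now prove the main theorem. Its last sentence is Theorem~2 of~\cite{Zhao}.

\begin{thm}[Universal Approximation]\label{thm:main}
Let $\sigma$ be feasible, and let $\beta=\sup_t\|L_t\|$. For all sufficiently large $N$, the schedule $\sigma^{[N]}$ is feasible and
\begin{equation}\label{eq:rate}
0\le\bar J_\infty(\sigma^{[N]})-\bar J_N(\sigma;0)\le\frac{2n\beta^3\|A\|^2}{\lambda^2N}.
\end{equation}
Consequently, for every $\delta>0$, some feasible periodic schedule $\tilde\sigma$ satisfies $|\bar J_\infty(\tilde\sigma)-\bar J_\infty(\sigma)|<\delta$.
\end{thm}
\begin{IEEEproof}
By~\eqref{eq:eps}, $\epsilon_{t+1}\le(1-\lambda/\beta)\epsilon_t$, so $\sum_t\epsilon_t\le\beta\|A\|^2/\lambda^2$. Take $B=2\beta I$. For all large $N$ we have $2\beta\epsilon_N\le1$, and then~\eqref{eq:ratio} gives
\[
\Sigma_N^\sigma(B)\preceq2L_N\preceq B.
\]
Hence Lemma~\ref{lem:trap} applies. By~\eqref{eq:ratio} again, its two bounds differ by at most
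\begin{equation}\label{eq:gap}
\frac{2\beta}{N}\sum_{t=1}^N\epsilon_t\tr L_t.
\end{equation}
Since $\tr L_t\le n\beta$, this proves~\eqref{eq:rate}. Taking upper limits in~\eqref{eq:rate} gives
\[
\limsup_{N\to\infty}\bar J_\infty(\sigma^{[N]})=\bar J_\infty(\sigma),
\]
so $\tilde\sigma=\sigma^{[N]}$ works for infinitely many $N$.
\end{IEEEproof}

\subsection{Two Further Consequences}

The proof of the main theorem is now complete. We add two known results that follow from the same argument. The first is~\cite[Corollary~3]{Zhao}.

\begin{cor}
If $\sigma$ is optimal, then $\bar J_N(\sigma;\phi)$ converges for every $\phi\in\cA$.
\end{cor}
\begin{IEEEproof}
Optimality, \eqref{eq:rate} and monotonicity give, for large $N$,
\[
\bar J_\infty(\sigma)\le\bar J_\infty(\sigma^{[N]})\le\bar J_N(\sigma;\phi)+O(1/N).
\]
So the lower limit of $\bar J_N(\sigma;\phi)$ is at least its upper limit.
\end{IEEEproof}

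The second replaces boundedness by finiteness of the cost, as in~\cite{Mo}.

\begin{cor}
If $\bar J_\infty(\sigma)<\infty$, then for every $\delta>0$ there is an $N$ such that $\sigma^{[N]}$ is feasible and $|\bar J_\infty(\sigma^{[N]})-\bar J_\infty(\sigma)|<\delta$.
\end{cor}
\begin{IEEEproof}
Put $b_N=\bar J_N(\sigma;0)$, which is a bounded sequence, and now let $\beta=\bar J_\infty(\sigma)+1$. The set $T=\{N\ge1:\tr L_N\le\beta\}$ is infinite, since otherwise the cost would be at least $\beta$. Hence $\epsilon_t\to0$, and as before Lemma~\ref{lem:trap} applies with $B=2\beta I$ for all large $N\in T$. For each fixed $m$, the gap~\eqref{eq:gap} is at most $2\beta\epsilon_mb_N+O(1/N)$, so it tends to $0$.

It remains to show that $b_N$ has upper limit $\bar J_\infty(\sigma)$ along $T$. For large $m$ we have $b_m\le\beta$. Let $N$ be the first element of $T$ after $m$. Every stage strictly between $m$ and $N$ costs more than $\beta$, so
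\[
Nb_N\ge mb_m+(N-1-m)\beta\ge(N-1)b_m.
\]
Taking upper limits as $m\to\infty$ finishes the proof.
\end{IEEEproof}

\section{Discussion and Conclusions}\label{sec:con}

We have proved the universal approximation theorem of~\cite{Zhao} under its original hypotheses, starting from the formula for the Riccati mapping. The induction in Lemma~\ref{lem:ratio} does the work of the derivative estimate of~\cite{Vitus} and of its uniform version in~\cite{Zhao}. The single inequality $\Sigma_N^\sigma(B)\preceq B$ replaces the accumulation set, the steering segment, and the contraction and fixed-point argument.

The shorter proof also says more about the approximating schedule. Every sufficiently long initial segment of a feasible schedule can be repeated unchanged, at the explicit price~\eqref{eq:rate}. This bound compares $\sigma^{[N]}$ with the first $N$ steps of $\sigma$. It gives no rate for $\bar J_N(\sigma;0)$ itself, which need not converge for a general feasible schedule.

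\end{document}
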